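\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{Exact Decoding on Latent Variable Conditional Models is Polynomial, Quasi-Polynomial, or NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact decoding in latent conditional random fields is NP-hard in general. The designer of a model, however, works with one topology: a fixed set of latent states, their labels, and the permitted transitions. We determine the complexity of decoding for every fixed topology when scores may depend on a bounded window of labels. There are three cases, and a polynomial-time test tells them apart. Decoding is polynomial, or quasi-polynomial but not polynomial under the Exponential Time Hypothesis (ETH), or NP-hard. A single pruning algorithm attains all the upper bounds. For ordinary first-order scores, the same test gives the boundary of NP-hardness on all topologies in which every state has a self-loop. We also give a first-order model with five states whose decoding time is $n^{\Theta(\log n)}$ under ETH.
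\end{abstract}

\begin{IEEEkeywords}
Latent Variable Conditional Models, Exact Decoding, Complexity Classification, Parametric Shortest Paths.
\end{IEEEkeywords}

\section{Introduction}

A label in a sequence labeling task often has internal structure that the training data do not show. Latent conditional random fields (LCRFs) represent this structure by giving each label several latent states \cite{Morency07}. Hidden Markov models for biological annotation do the same \cite{Brejova07}. The probability of a labeling is then a sum over many latent paths, and the Viterbi algorithm no longer finds the best labeling.

Sun \cite{Sun14} proved that exact decoding in LCRFs is NP-hard, adapting a reduction of Lyngs{\o} and Pedersen \cite{Lyngso02}. In that reduction the number of latent states grows with the length of the sequence. In an application, the states and the permitted transitions are chosen once, and only the length and the scores vary. The general hardness theorem does not say whether a particular design can be decoded exactly.

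The closest work on this question is by Brejov\'a, Brown and Vina\v{r} \cite{Brejova07}. They exhibited one hidden Markov model that is NP-hard to decode, and gave sufficient conditions on the topology for polynomial decoding. To our knowledge, no necessary and sufficient condition has been found.

In this paper, we will classify all topologies. The complexity is decided by what can happen between two disjoint latent paths that carry the same labels while those labels are free to vary. If a third path can cross from one to the other, decoding is NP-hard. If no crossing is possible, but one of the paths can split in two for an arbitrarily long time and rejoin, decoding is quasi-polynomial and, under ETH, not polynomial. In every other case it is polynomial.

The complete classification allows scores to depend on a bounded window of labels, as in higher-order CRFs. The upper bounds include the first-order scores of \cite{Sun14} as a special case. For first-order scores we will also prove the NP-hardness part whenever all states have self-loops, and the full classification for mixtures of fully connected LCRFs.

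\section{Latent Conditional Random Fields on a Fixed Topology}

A \emph{topology} $T=(\HH,\YY,\lambda,E)$ consists of a finite set $\HH$ of latent states, a finite set $\YY$ of labels, a map $\lambda:\HH\to\YY$, and a set $E\subseteq\HH\times\HH$ of transitions. We write $K$ for the largest number of states that share a label. A \emph{walk} $P=P_0,\dots,P_\ell$ follows transitions in $E$. Its length is $\ell$ and its \emph{labeling} is $\lambda(P_0),\dots,\lambda(P_\ell)$. Walks are \emph{parallel} if they have the same labeling, and \emph{disjoint} if they differ at every position.

Once the observations are given, an LCRF with \emph{window} $k$ assigns to a labeling $\pmb y=y_1,\dots,y_m$ a probability proportional to
\begin{equation}\label{eq.Z}
Z(\pmb y)=\sum_{\pmb h}\alpha(h_1)\,\beta(h_m)\prod_{i=1}^{m-1}\varphi_i(h_i,h_{i+1};\,y_{i-k},\dots,y_{i+k}).
\end{equation}
The sum is over the walks $\pmb h$ with labeling $\pmb y$, and labels outside $1,\dots,m$ are blanks. The start vector $\alpha$, the end vector $\beta$ and the edge scores $\varphi_i$ are nonnegative. Node scores can be absorbed into edge scores. Thus $k=0$ and $E=\HH\times\HH$ give the model of \cite{Sun14}.

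The \emph{pair graph} of $T$ has a vertex $(p,q)$ for every two distinct states with the same label. It has an edge $(p,q)\to(p',q')$ whenever $(p,p'),(q,q')\in E$. Its walks are exactly the pairs $(P,Q)$ of disjoint parallel walks of $T$. A strongly connected component of the pair graph is \emph{free} if it contains two walks with the same endpoints, the same length and different labelings. Otherwise it is \emph{rigid}. Exchanging the two coordinates maps free components to free components.

\begin{definition}
\textbf{Bridges and diamonds}\\
Let $(P,Q)$ be a walk of length $\ell$ inside a component $\CC$.
\begin{itemize}
\item A \emph{bridge} is a walk of $T$ from $P_0$ to $Q_\ell$ that is parallel to $P$ and $Q$.
\item A \emph{diamond} is formed by a second walk $(P',Q)$ in $\CC$ with $P'_0=P_0$, $P'_\ell=P_\ell$, and $P'_i\ne P_i$ for $0<i<\ell$, where $\ell\ge2$. It is \emph{long} if some triple $(P_i,P'_i,Q_i)$ occurs twice with $0<i<\ell$.
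\end{itemize}
The topology is in \emph{class III} if some free component has a bridge. It is in \emph{class II} if no free component has a bridge but some free component has a long diamond. Otherwise it is in \emph{class I}.
\end{definition}

Bridges and diamonds refine the two patterns that Weber and Seidl \cite{Weber91} use to describe the ambiguity of finite automata. A diamond that is not long has at most $|\HH|^3$ interior positions. A diamond needs three states with one label, so $K\ge3$ in class II.

The class of $T$ can be found in time polynomial in the size of $T$. Freeness is a reachability question in $\CC\times\CC$, with one bit recording whether the labels have differed. A bridge is a walk from some $(p,q,p)$ to some $(p',q',q')$ in the label-preserving product of $\CC$ with $T$. A long diamond is found in the same way, by searching the graph of triples $(P_i,P'_i,Q_i)$ for a split, then a cycle, then a merge.

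\section{Complexity of Exact Inference on a Fixed Topology}

In this section, we state the classification and prove its lower bounds. The topology and the window are fixed, and constants in $O(\cdot)$ may depend on them.

\begin{definition}
\textbf{Decoding problem $\Dec(T,k)$}\\
\textbf{Instance}: A length $m\ge2$ and nonnegative rational $\alpha,\beta,\varphi_1,\dots,\varphi_{m-1}$, written in $n$ bits in total, with $Z$ not identically zero.\\
\textbf{Question}: Which labeling maximizes $Z(\pmb y)$ in Eq.~\ref{eq.Z}?
\end{definition}

We use two standard facts. Subset Sum is NP-hard \cite{Garey79}. Under ETH, 3-colorability of graphs on $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ \cite{IPZ01}.

\begin{theorem}\label{theo.main}
Let $T$ be any topology.
\begin{enumerate}
\item If $T$ is in class I, then $\Dec(T,k)$ is solvable in \textbf{polynomial} time for every $k$.
\item If $T$ is in class II, then $\Dec(T,k)$ is solvable in \textbf{quasi-polynomial} time $\exp(O(\log^{K-1}n))$ for every $k$. For some $k$, it is not solvable in time $n^{o(\log n)}$ unless ETH fails.
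\item If $T$ is in class III, then $\Dec(T,k)$ is \textbf{NP-hard} for some $k$. If every state has a self-loop, this holds for $k=0$.
\end{enumerate}
\end{theorem}

Under ETH no NP-hard problem has a quasi-polynomial algorithm, so the three cases are distinct. In particular, under ETH, first-order decoding on a topology with all self-loops is NP-hard if and only if the topology is in class III.

All three cases occur among ordinary first-order models. Call $T$ a \emph{mixture} if $|\YY|\ge2$ and $T$ is a disjoint union of parts, each of which uses every label and has all its internal transitions, including self-loops. A part \emph{splits} a label if it has at least two states with that label.

\begin{corollary}\label{cor.mix}
Let $T$ be a mixture.
\begin{enumerate}
\item If some part splits two labels, $\Dec(T,0)$ is NP-hard.
\item Otherwise, if there are at least two parts and some part splits a label, $\Dec(T,0)$ is quasi-polynomial and has no $n^{o(\log n)}$ algorithm under ETH.
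\item In all other cases $\Dec(T,0)$ is polynomial. This includes a mixture of any fixed number of CRFs.
\end{enumerate}
In particular, let $T_*$ have the parts $\{p,p',s\}$ and $\{q,s'\}$, where $p,p',q$ have label $a$ and $s,s'$ have label $b$. Then $\Dec(T_*,0)$ is solvable in time $n^{O(\log n)}$, and not in time $n^{o(\log n)}$ under ETH.
\end{corollary}

Both reductions divide the sequence into \emph{slots} of a constant length $\ell$, with consecutive slots sharing an endpoint. Each slot permits two labelings and gives score zero to all others. If $k\ge\ell$, every score sees the whole labeling of its slot, so the scores for the two labelings can be set independently. Scores that we do not mention are zero.

The zeros are only a convenience. Distinct values of $Z$ differ by at least $2^{-\mathrm{poly}(n)}$. Replacing all zero scores by a sufficiently small $2^{-\mathrm{poly}(n)}$ therefore creates no new optimal labeling, and the lower bounds also hold for strictly positive scores on $E$.

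\subsection{Proof of the Lower Bound for Class III}

Let $\CC$ be a free component with a bridge. Extend the walk that carries the bridge to a closed walk $W_0$ at a vertex $(p,q)$. Since $\CC$ is free and strongly connected, it has closed walks $W_1,W_2$ at $(p,q)$ of equal length and different labelings. The two permitted labelings of a slot are those of $U=W_0W_1$ and $V=W_0W_2$.

Under the labeling of $V$, give score $1$ to the edges of its two walks. The slot then acts on the states $(p,q)$ as the identity matrix.

Write $U=(P,Q)$. Shorten the bridge so that it ends at its first meeting with $Q$ and starts at its last meeting with $P$ before that, say at position $i$. The union of $P$, $Q$ and this bridge has exactly three paths across the slot: from $p$ to $p$, from $p$ to $q$, and from $q$ to $q$. They use three different edges between positions $i$ and $i+1$. Under the labeling of $U$ in slot $j$, give these edges the scores $c_j$, $c_ja_j$ and $c_j$, and give score $1$ to the other edges of the union. The slot then acts as
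\[
c_j\begin{pmatrix}1&a_j\\0&1\end{pmatrix}.
\]

\begin{lemma}\label{lem.subset}
Decoding instances made of these slots is NP-hard.
\end{lemma}
\begin{proof}
Take a Subset Sum instance with positive integers $a_1,\dots,a_N\le b$ and target $b$. In polynomial time, compute rationals $c_j$ with $|\log c_j+a_j/b|\le1/(10Nb^2)$. Use $N$ slots, start in $p$ and end in $q$. If $J$ is the set of slots that choose $U$, and $S=\sum_{j\in J}a_j$, then $Z=S\prod_{j\in J}c_j$. For nonempty $J$, $\log Z$ is within $1/(10b^2)$ of $f(S)=\log S-S/b$.

If $S\ne b$, then $x=S/b-1$ satisfies $|x|\ge1/b$, and
\[
f(b)-f(S)=x-\log(1+x)\ge\tfrac14\min(x^2,1)\ge\frac1{4b^2}.
\]
This exceeds twice the error. Hence, if some subset sums to $b$, every optimal labeling gives such a subset.
\end{proof}

\begin{lemma}\label{lem.loops}
If every state has a self-loop, the same two matrices can be realized with $k=0$.
\end{lemma}
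\begin{proof}
A free component has an edge $x_0\to x_1$ that changes the label. Take a closed walk that starts with this edge and later traverses the walk carrying the bridge. Write it as $x_0X_1\cdots X_r$, where the $X_j$ are the maximal runs of constant label after the initial $x_0$. Thus $X_1$ starts with $x_1$ and $X_r$ ends with $x_0$. Using self-loops, on the bridge as well, pad all runs to the same number $L$ of vertices. Now set
\[
\begin{array}{lcccccccc}
U= & x_0 & X_1 & X_2 & \cdots & X_r & x_1^L & x_1,\\
V= & x_0 & x_0^L & X_1 & \cdots & X_{r-1} & X_r & x_1,
\end{array}
\]
where $x^L$ denotes $L$ copies of $x$. These walks have different labels at every interior position, and $U$ carries a bridge. They therefore share no edge at any position, and no path can switch from one to the other in the interior. We can assign the scores above without looking at any labels. Complete the slot with a common walk from $x_1$ back to $x_0$, with scores $1$.
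\end{proof}

Lemmas~\ref{lem.subset} and~\ref{lem.loops} prove part 3 of Theorem~\ref{theo.main}.

\subsection{Proof of the Lower Bound for Class II}\label{sec.eth}

We first reduce 3-coloring to a path problem. The recursion, which uses three copies of a graph with the middle one reversed, comes from the lower bounds on the number of parametric shortest paths \cite{Carstensen83,Mulmuley01,Gajjar19}. We choose its weights so that the intended paths lie exactly on a parabola.

\begin{lemma}\label{lem.parabola}
Given a graph $\Gamma$ on $\nu\ge2$ vertices, one can construct in time $2^{O(\sqrt\nu)}$ an acyclic digraph with a source, a sink, and integers $a_e,b_e$ on its edges, with the following property. Along every source--sink path, the sums $A=\sum a_e$ and $B=\sum b_e$ satisfy $B\ge A^2$. Equality holds for some such path if and only if $\Gamma$ is 3-colorable.
\end{lemma}
\begin{proof}
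Divide the vertices into $t=\lceil\sqrt\nu\rceil$ groups of size at most $t$, and put $D=3^t$. Encode a coloring of group $i$ by a digit $d_i\in\{0,\dots,D-1\}$. Define
\[
R=t^2D^3,\qquad S_0=1,\qquad L_j=tD^2S_{j-1},\qquad S_j=3L_jS_{j-1}+RD.
\]
For $j\le t$ these numbers have $2^{O(t)}$ bits. Given digits, put $z_0=0$ and $z_j=3L_jz_{j-1}+d_j$. The number $z_j$ determines $d_1,\dots,d_j$.

\emph{The recursion.} Fix $\gamma_1,\dots,\gamma_t\in\{1,tD,tD^2\}$. We build layered graphs $G_j$ in which every layer consists of \emph{rows} $0,\dots,R$. A path across $G_j$ has three integer weights $A,B,C$, each additive over edges. The graph $G_0$ is one layer, with $A=B=C=0$. The graph $G_j$ is the concatenation of
\begin{enumerate}
\item a copy of $G_{j-1}$;
\item a reversed copy of $G_{j-1}$;
\item one layer of edges $\rho^*\to\rho^*+\gamma_jd$, for all rows $\rho^*$ and digits $d$ that stay in range;
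\item a third copy of $G_{j-1}$.
\end{enumerate}
Suppose a path has weights $(A_i,B_i,C_i)$ in the $i$-th copy and uses the edge given by $\rho^*$ and $d$. Its weights in $G_j$ are
\begin{align*}
A&=L_j(A_1+A_2+A_3)+d,\\
B&=3L_j^2(B_1+B_2+B_3)+6(L_j/\gamma_j)(C_3-C_1)+d^2,\\
C&=3L_jC_1+\rho^*d.
\end{align*}
These are again sums of integer edge weights. By induction, $|A|,|C|\le S_j$.

Call a path \emph{tight} if $B=A^2$. We claim:
\begin{itemize}
\item[(a)] Every path across $G_j$ has $B\ge A^2$.
\item[(b)] A tight path starting in row $\rho$ has digits $d_1,\dots,d_j$ such that $A=z_j$, $C=\rho z_j$, and its last row is $\rho+\sum_{i\le j}\gamma_id_i$.
\item[(c)] Every choice of a row $\rho$ and digits for which this last row is at most $R$ comes from a tight path.
\end{itemize}
The case $j=0$ is trivial. For the induction step,
\begin{equation}\label{eq.excess}
B-A^2=L_j^2\Delta+L_j\Big(\frac{6(C_3-C_1)}{\gamma_j}-2d(A_1+A_2+A_3)\Big),
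\end{equation}
where
\[
\Delta=3\sum_i(B_i-A_i^2)+\sum_{i<l}(A_i-A_l)^2
\]
is a nonnegative integer. The bracket in Eq.~\ref{eq.excess} has absolute value at most $(12+6D)S_{j-1}<L_j$. So $B>A^2$ if $\Delta\ge1$.

If $\Delta=0$, the three subpaths are tight and have the same digits. The reversed copy then returns to the starting row, so $\rho^*=\rho$. Hence $C_1=\rho z_{j-1}$ and $C_3=(\rho+\gamma_jd)z_{j-1}$, and the bracket vanishes. The path is tight and satisfies (b) with $d_j=d$. Using the same digits in all three copies gives (c).

\emph{The tests.} For each pair of groups $i<l$, take $G_t$ with $\gamma_i=tD$, $\gamma_l=tD^2$ and all other $\gamma$'s equal to $1$, entered at row $0$. A tight path ends in row $tD^2d_l+tDd_i+\rho'$ with $0\le\rho'<tD$. This row is at most $R$ for all digits, and it determines $(d_i,d_l)$. Allow an exit only from the rows for which $(d_i,d_l)$ properly colors the subgraph on the two groups.

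Connect the $\binom t2$ tests in series by edges of weight zero, and multiply all $B$-weights by $\binom t2$. If a source--sink path originally had weights $(A_u,B_u)$ in test $u$, then its totals satisfy
\[
B-A^2=\binom t2\sum_u(B_u-A_u^2)+\sum_{u<v}(A_u-A_v)^2\ge0.
\]
Equality holds exactly when the path is tight in every test with one common digit sequence. Such a path exists exactly when $\Gamma$ is 3-colorable. Each test has $O(3^t)$ layers, so the construction takes time $2^{O(t)}$.
\end{proof}

We now build slots from a long diamond $(P,Q),(P',Q)$ in a free component $\CC$. Let $(p,p',q)$ be a repeated triple. Between two of its occurrences we have three disjoint parallel closed walks, of some length $c$. An \emph{idle} slot repeats these walks with scores $1$, and acts on $(p,p',q)$ as the identity.

A \emph{reset} slot starts at the first of these occurrences and follows the diamond to its end. It then follows a walk $W$ in $\CC$ back to the start of the diamond, and follows the diamond up to the same occurrence. Since $\CC$ is free, there are two choices of $W$ with equal length and different labelings. Replacing each choice by $W((P,Q)W)^{c-1}$ makes the slot length a multiple of $c$. At least one of the two choices then gives a labeling different from the idle labeling of that length, and we use it.

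In a reset slot, the paths from $p$ and $p'$ merge and later split, while the path from $q$ stays disjoint from them. We put chosen scores on the first and last edges and score $1$ on the others. In this way we obtain any matrix
\begin{equation}\label{eq.reset}
\begin{pmatrix}f\,\pmb u\pmb v^\top&0\\0&g\end{pmatrix},\qquad \pmb u,\pmb v\in\mathbb Q_{\ge0}^2,\quad f,g\in\mathbb Q_{>0}.
\end{equation}

\begin{lemma}\label{lem.embed}
The question whether the digraph of Lemma~\ref{lem.parabola} has a source--sink path with $B=A^2$ reduces in polynomial time to decoding with idle and reset slots.
\end{lemma}
\begin{proof}
Number the vertices $1,\dots,N$ in topological order. Give vertex $x$ the rational unit vector
\[
\pmb u_x=\frac{(N^2-x^2,\;2Nx)}{N^2+x^2}.
\]
The angles $2\arctan(x/N)$ lie in $[0,\pi/2]$ and differ by at least $1/N$. Hence $0\le\pmb u_x\cdot\pmb u_{x'}\le1-\eta$ for $x\ne x'$, where $\eta=1/(3N^2)$. Put $S=1+\sum_e(|a_e|+|b_e|)$ and $\varepsilon=\eta/(10S^2)$.

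Use one slot for each edge $e=(x,x')$, sorted by $x$. Its reset matrix is Eq.~\ref{eq.reset} with $\pmb u=\pmb u_x$, $\pmb v=\pmb u_{x'}$ and, before rounding,
\[
f=\exp(\varepsilon a_e-\varepsilon^2b_e/2),\qquad g=\exp(-\varepsilon a_e-\varepsilon^2b_e/2).
\]
The start and end vectors are $(\pmb u_{\mathrm{source}},1)$ and $(\pmb u_{\mathrm{sink}},1)$. Let $J$ be the set of edges whose slots reset, and let $A,B$ be the sums over $J$. Then
\[
Z=\big(\theta\exp(\varepsilon A)+\exp(-\varepsilon A)\big)\exp(-\varepsilon^2B/2),
\]
where $\theta$ is the product of the inner products of successive vectors. We have $\theta=1$ if $J$ is a source--sink path, and $\theta\le1-\eta$ otherwise. Using $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we get three cases:
\begin{itemize}
\item If $J$ is not such a path, $\log(Z/2)\le-\eta/2+\varepsilon S\le-\varepsilon^2/2$.
\item If $J$ is such a path and $B\ge A^2+1$, $\log(Z/2)\le-\varepsilon^2/2$.
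\item If $J$ is such a path and $B=A^2$, $\log(Z/2)\ge-\varepsilon^4S^4/12\ge-\varepsilon^2/12$.
\end{itemize}
Round each $f$ and $g$ to a rational, with logarithmic error at most $\varepsilon^2/10$ divided by the number of slots. This changes $\log Z$ by at most $\varepsilon^2/10$. If the third case occurs at all, every optimal labeling still belongs to it.
\end{proof}

The resulting instance has size $n=2^{O(\sqrt\nu)}$. Decoding it in time $n^{o(\log n)}$ would decide 3-colorability in time $2^{o(\nu)}$. This proves the lower bound in part 2 of Theorem~\ref{theo.main}.

\section{An Exact Solution Based on Pruning}

We have seen what bridges and long diamonds cost. We now show that they are the only obstacles.

It is enough to treat $k=0$. Given $T$ and $k$, form a topology $T'$ whose labels are windows $c$ of $2k+1$ labels or blanks. Its states are the pairs $(p,c)$ with $\lambda(p)$ at the center of $c$. Its transitions follow $E$ and shift the window by one place. After giving score zero to misplaced blanks, an instance of $\Dec(T,k)$ is an instance of $\Dec(T',0)$. The value of $K$ is unchanged.

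A sequence of windows is determined by its first window, its last window and its centers. Hence a free component of $T'$ projects into a free component of $T$. Bridges project to bridges, and long diamonds to long diamonds. So the class of $T'$ is at most that of $T$, and from now on $k=0$.

\subsection{Inference by Pruning}

A \emph{word} $w$ on an interval $[s,t]\subseteq[1,m]$ assigns a label to each of its positions. Let $G_w$ be the layered graph with \emph{nodes} $(i,p)$, where $\lambda(p)=w_i$, and with the edges of positive score. Let $M(w)$ be the $\HH\times\HH$ matrix whose $(p,q)$ entry is the total score of the paths from $(s,p)$ to $(t,q)$ in $G_w$.

A word $w$ is \emph{optimal} if there are nonnegative vectors $\xi,\zeta$ such that $w$ is the lexicographically first maximizer of $\xi^\top M(\cdot)\zeta$ among words on its interval, and the maximum is positive. We call $(\xi,\zeta)$ a \emph{witness}. A \emph{live path} is a path across $G_w$ from the support of $\xi$ to the support of $\zeta$.

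\begin{lemma}\label{lem.factor}
Every factor $w[s',t']$ of an optimal word is optimal. It has a witness whose live paths are exactly the restrictions of the live paths of $w$.
\end{lemma}
\begin{proof}
Put $\xi'^\top=\xi^\top M(w[s,s'])$ if $s'>s$, and $\xi'=\xi$ otherwise. Define $\zeta'$ symmetrically. A word $v$ with $\xi'^\top M(v)\zeta'>0$ agrees with $w$ at each end of $[s',t']$ that has been moved inward. Substituting $v$ into $w$ therefore gives a word of value $\xi'^\top M(v)\zeta'$. A better factor, or an equally good earlier one, would contradict the choice of $w$. The supports of $\xi'$ and $\zeta'$ are the states that connect in $G_w$ to the supports of $\xi$ and $\zeta$, which gives the claim on live paths.
\end{proof}

Let $\mathcal O_t$ be the set of words on $[1,t]$ that have a witness of the form $(\alpha,\zeta)$. The algorithm in Figure~\ref{fig.algo} computes these sets. It is the pruning method known from partially observable decision processes \cite{Smallwood73} and switched linear systems \cite{Wu18}. Our contribution is its analysis.

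\begin{figure}[t]
\hrule\smallskip
\begin{algorithmic}[1]
\State $\mathcal O_0\gets\{\text{empty word}\}$
\For{$t=1,\dots,m$}
\State $\mathcal S\gets\{wy: w\in\mathcal O_{t-1},\ y\in\YY\}$; compute $f_w=\alpha^\top M(w)$ for each $w\in\mathcal S$
\State $\mathcal O_t\gets$ the words $w\in\mathcal S$ for which the following linear system is feasible:
\Statex \hspace{4em}$\zeta\ge0$,\quad $f_w\zeta\ge1$,\quad $(f_w-f_v)\zeta\ge1$ for $v<w$,\quad $(f_w-f_v)\zeta\ge0$ for $v>w$\quad $(v\in\mathcal S)$
\EndFor
\State \Return a word $w\in\mathcal O_m$ that maximizes $f_w\beta$
\end{algorithmic}
\smallskip\hrule
\caption{Exact inference by pruning. The algorithm does not need to know the class of the topology.}\label{fig.algo}
\end{figure}

\begin{theorem}\label{theo.algo}
The algorithm in Figure~\ref{fig.algo} returns an optimal labeling. It takes polynomial time in class I and time $\exp(O(\log^{K-1}n))$ in class II.
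\end{theorem}

By the proof of Lemma~\ref{lem.factor}, $\mathcal O_t\subseteq\mathcal S$. A first maximizer within $\mathcal S$ that has positive value is thus the first maximizer among all words. After scaling $\zeta$, this is the condition tested in line 4, so the algorithm is correct. Its time is polynomial in $n$ and $\max_t|\mathcal O_t|$. It remains to count optimal words.

\subsection{Faces of Path Polytopes}

The count rests on the following lemma. Part (a) is the multiparameter form of Gusfield's doubling argument \cite{Gusfield80}; see \cite{Chillara26}. Part (b) uses the weighting idea of Cole \cite{Cole87}, which was developed for several parameters and for bounded treewidth in \cite{Agarwala96,Fernandez97}. We include both proofs.

We need the weighted cutting theorem \cite{Chazelle90,Matousek91}. For all $r$ and $\delta>0$ there is a constant $c(r,\delta)$ with the following property. Given finitely many hyperplanes in $\mathbb R^r$ with nonnegative weights, the space can be divided into at most $c(r,\delta)$ convex polyhedra so that the hyperplanes meeting the interior of any one have at most a $\delta$ fraction of the total weight.

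\begin{lemma}\label{lem.faces}
Fix $r$. Let $\DD$ be an acyclic digraph on $\nu\ge2$ vertices, without parallel edges, whose paths have at most $m$ edges. Give each edge a vector in $\mathbb R^r$, and let $g(\pi)$ be the sum along a path $\pi$. Let $\Pi$ be the convex hull of the vectors $g(\pi)$ over the paths between two given vertices.
\begin{itemize}
\item[(a)] $\Pi$ has $\nu^{O(\log m)}$ faces.
\item[(b)] Suppose that the vertices have positions in $[1,m]$, with $O(1)$ vertices per position, and that each edge advances the position by at least $1$ and at most $O(1)$. Then $\Pi$ has $m^{O(1)}$ faces.
\end{itemize}
\end{lemma}
\begin{proof}
A face is determined by at most $r+1$ of its vertices, so it suffices to count vertices of $\Pi$. We cover $\mathbb R^r$, up to a null set, by open convex \emph{cells} on which $\mu\mapsto\max_\pi\mu\cdot g(\pi)$ is linear. Each vertex of $\Pi$ is the unique maximizer on an open set, so the number of vertices is at most the number of cells.

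(a) Suppose that on a cell, for all $u,v$, the maximum over $u$--$v$ paths with at most $2^h$ edges is linear in $\mu$, or there is no such path. This holds on $\mathbb R^r$ for $h=0$. For $h+1$, each maximum is the largest of at most $\nu$ linear functions, one for each middle vertex. Comparing them takes at most $\nu^4$ hyperplanes in total, which cut the cell into $\nu^{O(r)}$ cells. After $\lceil\log_2m\rceil$ rounds we are done.

(b) Subdivide edges so that each advances by one position. The maximum is then an entry of a max-plus product of at most $m$ matrices of constant size, whose entries are linear in $\mu$ or $-\infty$. Pad with identity matrices and evaluate the product along a complete binary tree of height $h=\lceil\log_2m\rceil$.

On a given cell, call a tree node \emph{resolved} if the finite entries of its matrix and of all its descendants' matrices are linear. Call it \emph{active} if it is unresolved and both children are resolved. An active node has at most $\kappa=O(1)$ comparison hyperplanes, and it is resolved on any subcell that misses them. Give a node of height $i$, and each of its hyperplanes, the weight $4^{-i}$. Let $W$ be the total weight of the active nodes.

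Cut the cell by the cutting theorem with $\delta=1/(4\kappa)$. In each subcell, the previously active nodes that remain unresolved have weight at most $W/4$. Each newly active node is a proper ancestor of a previously active node. These descendants are distinct, because no active node is an ancestor of another. So the newly active nodes also have weight at most $W/4$.

Thus each round halves $W$ and multiplies the number of cells by a constant. Initially $W\le m$, and $W\ge4^{-h}$ as long as the root is unresolved. Hence $O(\log m)$ rounds suffice, and they produce $m^{O(1)}$ cells.
\end{proof}

\subsection{Counting Optimal Words}

Call a word \emph{$r$-optimal} if it has a witness with $r$ pairwise disjoint live paths. By Lemma~\ref{lem.factor}, factors of $r$-optimal words are $r$-optimal. For the given instance, let $N_r$ be one plus the largest number of $r$-optimal words on any one interval. Every optimal word is $1$-optimal, and $N_{K+1}=1$. We bound $N_r$ by downward induction on $r$.

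\begin{lemma}\label{lem.one}
For every topology, $N_1\le(mN_2)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $w$ be optimal on $[s,t]$ but not $2$-optimal, and fix a witness. By Menger's theorem, some node lies on all live paths. Let $(i,p)$ and $(j,q)$ be the first and last such nodes. By Menger's theorem and Lemma~\ref{lem.factor}, each of $w[s,i-1]$ and $w[j+1,t]$ is empty or $2$-optimal.

Let $(\xi,\zeta)$ be the inherited witness of $w[i,j]$. Every word $v$ on $[i,j]$ satisfies $\xi^\top M(v)\zeta\ge\xi_pM(v)_{pq}\zeta_q$, with equality for $w[i,j]$. So $w[i,j]$ is the first maximizer of $M(\cdot)_{pq}$, and is determined by $i,p,j,q$.
\end{proof}

The next lemma is the main step of the classification.

\begin{lemma}\label{lem.main}
Suppose that no free component has a bridge, and let $2\le r\le K$. Then
\[
N_r\le(mN_{r+1})^{O(\log m)}.
\]
If $T$ is in class I, or if $r=K$, then $N_r\le(mN_{r+1})^{O(1)}$.
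\end{lemma}
\begin{proof}
Let $w$ be $r$-optimal on $[s,t]$, with witness $(\xi,\zeta)$ and disjoint live paths $F_1,\dots,F_r$.

\emph{Step 1: reduction to free components.} Each pair $(F_j,F_l)$ is a walk in the pair graph, so it changes component $O(1)$ times. Divide $[s,t]$ into $O(1)$ intervals on each of which every pair stays in one component. There are $m^{O(1)}$ such divisions, and each factor is $r$-optimal. If some pair lies in a rigid component, the factor is determined by the two endpoints of that pair, which leaves $O(1)$ possibilities. It therefore suffices to prove the bounds for words in which every pair stays in one free component. For such a word, the absence of bridges gives
\begin{equation}\label{eq.nocross}
\text{no path of $G_w$ leads from a node of $F_j$ to a node of $F_l$, for $j\ne l$.}
\end{equation}

\emph{Step 2: the two ends.} Let $F$ be the union of the $F_j$. Let $[s,\tau]$ be the longest initial interval on which some live path avoids $F$. Let $[\sigma,t]$ be the longest final interval on which some live path avoids $F$. Each of $w[s,\tau]$ and $w[\sigma,t]$ is empty or $(r+1)$-optimal. If the two intervals cover $[s,t]$, we are done. Otherwise call $[\tau+1,\sigma-1]$ the \emph{core}. Every live path meets $F$ at or before position $\tau+1$, and also at or after position $\sigma-1$. By (\ref{eq.nocross}), both meetings are with the same $F_j$.

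\emph{Step 3: joints.} A \emph{joint} of $F_j$ is a node that lies on every path of $G_w$ between the two endpoints of $F_j$. The endpoints themselves are joints. A live path that meets $F_j$ can be spliced into $F_j$ at the two meetings of Step 2. Therefore
\begin{equation}\label{eq.joints}
\text{every live path contains, for exactly one $j$, a node of $F_j$ and all joints of $F_j$ in the core.}
\end{equation}

Consider consecutive joints of $F_j$ at positions $i$ and $i'\ge i+2$. No node strictly between them lies on all paths that connect them, since it would be a joint. By Menger's theorem, they are connected by two internally disjoint paths $P,P'$. Both extend to live paths along $F_j$. By (\ref{eq.nocross}), both avoid every other $F_l$. Hence $w[i+1,i'-1]$ is $(r+1)$-optimal.

Moreover, for any $l\ne j$, the walks $(P,F_l)$ and $(P',F_l)$ on $[i,i']$ have the same endpoints as $(F_j,F_l)$. They thus form a diamond in a free component. In class I this diamond is not long, so $i'-i-1\le|\HH|^3$.

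\emph{Step 4: blocks.} Divide $[\tau+1,t]$ from left to right into \emph{blocks}, ending each block as soon as it contains a joint of every $F_j$. This is possible because every $F_j$ has a joint at position $t$. If a block $[b,e]$ has $e>b$, then $[b,e-1]$ lies strictly between two consecutive joints of some $F_j$.

Call a word \emph{admissible} if it is a single label, or an $(r+1)$-optimal word followed by one label. In class I, also require that it have at most $|\HH|^3+1$ positions. By Step 3, the factor of $w$ on each block is admissible. Each interval has at most $|\YY|N_{r+1}$ admissible words.

Let $I_1,\dots,I_d$ be the blocks contained in the core. The other positions are covered by $[s,\tau]$, $[\sigma,t]$ and at most one more block. So there are $(mN_{r+1})^{O(1)}$ possibilities for the interval $I_1\cup\dots\cup I_d$ and for $w$ outside it. If $d\le2$, the same bound holds for all of $w$. Assume $d\ge3$.

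\emph{Step 5: the core is determined by a face.} Define a digraph $\DD$ that depends only on the instance and on $r$. A vertex is a tuple $(I,v,x_1,\dots,x_r)$, where $I$ is an interval, $v$ is an admissible word on $I$, and the $x_j$ are nodes of $G_v$. There is an edge from $(I,v,x)$ to $(I',v',x')$ if $I'$ starts immediately after $I$ and, for every $j$, the paths from $x_j$ to $x'_j$ in $G_{vv'}$ have positive total score. The vector of this edge consists of the logarithms of these $r$ totals.

Choose one joint of each $F_j$ in each of $I_1,\dots,I_d$. With the factors of $w$, these joints form a path $\pi_0$ in $\DD$. Let $a_j$ be the total score, including $\xi$, of the paths of $G_w$ from position $s$ to the chosen joint of $F_j$ in $I_1$. Let $b_j$ be the total score, including $\zeta$, from the chosen joint in $I_d$ to position $t$.

Any path $\pi$ of $\DD$ with the same endpoints as $\pi_0$ spells a word on $I_1\cup\dots\cup I_d$. Let $w_\pi$ be the result of substituting it into $w$. We claim that
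\begin{equation}\label{eq.lower}
\xi^\top M(w_\pi)\zeta\ \ge\ \sum_{j=1}^r a_jb_j\exp g_j(\pi),\qquad\text{with equality for }\pi=\pi_0.
\end{equation}
The word $w_\pi$ agrees with $w$ up to the end of $I_1$ and from the start of $I_d$. So the $j$-th term is the total score of those paths across $G_{w_\pi}$ that pass through the $j$-th node of every vertex of $\pi$. These $r$ families of paths are disjoint, by (\ref{eq.nocross}) applied inside $I_1$. This proves the inequality. For $\pi_0$ the families contain all live paths, by (\ref{eq.joints}), which proves the equality.

Let $V=\xi^\top M(w)\zeta$ and $\mu_j=a_jb_j\exp(g_j(\pi_0))/V$, so that $\sum_j\mu_j=1$. By the optimality of $w$, Eq.~\ref{eq.lower} and the convexity of the exponential,
\[
V\ \ge\ \xi^\top M(w_\pi)\zeta\ \ge\ V\sum_j\mu_j\exp\big(g_j(\pi)-g_j(\pi_0)\big)\ \ge\ V\exp\big(\mu\cdot(g(\pi)-g(\pi_0))\big).
\]
Thus $\pi_0$ maximizes $\mu\cdot g$. Any other maximizer $\pi$ gives a word $w_\pi$ of value $V$, which cannot precede $w$. Consider the face of the path polytope on which $\mu\cdot g$ is largest. The factor of $w$ on $I_1\cup\dots\cup I_d$ is the first word spelled by a path with these endpoints whose vector lies in that face. It is therefore determined by two vertices of $\DD$ and one face of their path polytope.

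The digraph $\DD$ has $m^{O(1)}N_{r+1}$ vertices, so Lemma~\ref{lem.faces}(a) gives the first bound. In class I admissible words have bounded length, and for $r=K$ they are single labels. In these cases, assign each vertex of $\DD$ the position at which its interval ends. Lemma~\ref{lem.faces}(b) then applies and gives the second bound.
\end{proof}

Starting from $N_{K+1}=1$, Lemmas~\ref{lem.one} and~\ref{lem.main} give $N_1=m^{O(1)}$ in class I. In class II they give $N_K=m^{O(1)}$, and each of the $K-2$ steps down to $N_2$ multiplies the logarithm of the bound by $O(\log m)$. Hence $N_1\le\exp(O(\log^{K-1}m))$. Since $|\mathcal O_t|\le N_1$, this proves Theorem~\ref{theo.algo} and completes the proof of Theorem~\ref{theo.main}.

\subsection{Mixtures of LCRFs}

We now prove Corollary~\ref{cor.mix}. If one part splits two labels, the pairs within that part form a free component with a bridge of length one. Every state has a self-loop, so $\Dec(T,0)$ is NP-hard.

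Suppose that no part splits two labels. A component of pairs from one part then has a single label and is rigid. A component of pairs from two different parts has no bridge, since no transition connects the parts. So $T$ is in class I or II. If there is only one part, there is no free component. If no label is split, there is no diamond. In both cases $T$ is in class I.

In the remaining case $T$ contains a copy of $T_*$, and we give score zero to everything else. Use slots of length two. The idle slot has labeling $aaa$ and uses the self-loops at $p,p',q$. The reset slot has labeling $aba$ and uses the edges $\{p,p'\}\to s\to\{p,p'\}$ and $q\to s'\to q$. The two slots share no edge and no middle node, so the reduction of Section~\ref{sec.eth} works with $k=0$. Finally, $T_*$ has $K=3$, so its upper bound is $\exp(O(\log^2n))=n^{O(\log n)}$.

\subsection{Comparison with Existing Results}

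The latent-dynamic inference of \cite{Sun14} is exact, and its speed relies on the probability being concentrated on a few latent paths. Theorem~\ref{theo.algo} assumes nothing about the scores.

The extended Viterbi algorithm of \cite{Brejova07} cuts the sequence at places through which all paths of a labeling must pass. Lemma~\ref{lem.one} is a form of that idea. Lemma~\ref{lem.main} handles the case in which several disjoint paths survive while the labels change, as they do in a mixture. The hardness theorem of \cite{Brejova07} concerns one model, but it is stronger than ours in one respect: it also fixes the numerical parameters. We follow \cite{Sun14} in treating the scores as input.

De Campos \cite{deCampos11} showed that MAP inference remains NP-hard on trees with bounded cardinalities, and gave a fully polynomial approximation scheme for bounded treewidth and cardinalities. Our lower bounds are consistent with that scheme, since they concern exact decoding and use very small gaps.

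Wu and He \cite{Wu18} gave sufficient conditions on a fixed set of matrices for pruning to keep polynomially many vectors. Fijalkow, Riveros and Worrell \cite{Fijalkow17} connected probabilistic automata of bounded ambiguity with multi-objective path problems, and obtained a quasi-polynomial emptiness test for ambiguity two. Step 5 above uses the same passage to logarithms. Classes I and II go well beyond bounded ambiguity: both contain topologies in which one labeling has exponentially many latent paths.

\section{Conclusions}

For scores with a bounded label window, every latent topology is polynomial, quasi-polynomial or NP-hard to decode. Two patterns in the pair graph decide which case holds, and under ETH the cases are distinct. One pruning algorithm attains the upper bounds for all topologies.

For strictly first-order scores, we proved all the upper bounds, the NP-hardness boundary for topologies with self-loops, and the complete classification of mixtures. We did not prove first-order lower bounds for the remaining topologies of classes II and III. There, different labelings may be forced to share scores, and some of these topologies may be easier. We also leave open whether the exponent $K-1$ is the best possible when $K>3$.

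\begin{thebibliography}{99}

\bibitem{Morency07} L.-P. Morency, A. Quattoni, and T. Darrell, ``Latent-dynamic discriminative models for continuous gesture recognition,'' in \emph{Proc. CVPR}, 2007.

\bibitem{Brejova07} B. Brejov\'a, D. G. Brown, and T. Vina\v{r}, ``The most probable annotation problem in HMMs and its application to bioinformatics,'' \emph{J. Comput. Syst. Sci.}, vol. 73, no. 7, pp. 1060--1077, 2007.

\bibitem{Sun14} X. Sun, ``Exact decoding on latent variable conditional models is NP-hard,'' arXiv:1406.4682, 2014.

\bibitem{Lyngso02} R. B. Lyngs{\o} and C. N. S. Pedersen, ``The consensus string problem and the complexity of comparing hidden Markov models,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 3, pp. 545--569, 2002.

\bibitem{Weber91} A. Weber and H. Seidl, ``On the degree of ambiguity of finite automata,'' \emph{Theor. Comput. Sci.}, vol. 88, 1991.

\bibitem{Garey79} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

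\bibitem{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{Carstensen83} P. J. Carstensen, ``The complexity of some problems in parametric linear and combinatorial programming,'' Ph.D. thesis, University of Michigan, 1983.

\bibitem{Mulmuley01} K. Mulmuley and P. Shah, ``A lower bound for the shortest path problem,'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{Gajjar19} K. Gajjar and J. Radhakrishnan, ``Parametric shortest paths in planar graphs,'' in \emph{Proc. FOCS}, 2019, arXiv:1811.05115.

\bibitem{Smallwood73} R. D. Smallwood and E. J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Oper. Res.}, vol. 21, 1973.

\bibitem{Wu18} Z. Wu and Q. He, ``Optimal switching sequence for switched linear systems,'' arXiv:1805.04677, 2018.

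\bibitem{Gusfield80} D. Gusfield, ``Sensitivity analysis for combinatorial optimization,'' Ph.D. thesis, University of California, Berkeley, 1980.

\bibitem{Chillara26} S. Chillara, K. Gajjar, and N. Raja, ``Shortest paths with linear edge weights,'' preprint, 2026.

\bibitem{Cole87} R. Cole, ``Slowing down sorting networks to obtain faster sorting algorithms,'' \emph{J. ACM}, vol. 34, 1987.

\bibitem{Agarwala96} R. Agarwala and D. Fern\'andez-Baca, ``Weighted multidimensional search and its application to convex optimization,'' \emph{SIAM J. Comput.}, vol. 25, 1996.

\bibitem{Fernandez97} D. Fern\'andez-Baca and G. Slutzki, ``Optimal parametric search on graphs of bounded tree-width,'' \emph{J. Algorithms}, vol. 22, 1997.

\bibitem{Chazelle90} B. Chazelle and J. Friedman, ``A deterministic view of random sampling and its use in geometry,'' \emph{Combinatorica}, vol. 10, 1990.

\bibitem{Matousek91} J. Matou\v{s}ek, ``Cutting hyperplane arrangements,'' \emph{Discrete Comput. Geom.}, vol. 6, 1991.

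\bibitem{deCampos11} C. P. de Campos, ``New complexity results for MAP in Bayesian networks,'' in \emph{Proc. IJCAI}, 2011.

\bibitem{Fijalkow17} N. Fijalkow, C. Riveros, and J. Worrell, ``Probabilistic automata of bounded ambiguity,'' in \emph{Proc. CONCUR}, 2017.

\end{thebibliography}

\end{document}
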